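# Model-free source seeking of a unicycle at flat minima: a sharp stability criterion and exponential convergence without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies unicycle source seeking for planar $C^m$ objective functions that grow like a power of known even degree $m$ near the source. The existing theorem for the higher-order Lie bracket design covers $C_1x^4+C_2y^4$ with $3/5<C_1/C_2<5/3$ and a large enough angular velocity. We prove that the linearized Lie bracket system is exponentially stable for every positive gain and every persistently exciting heading if and only if the leading Taylor form of the objective is convex. In particular, all $C_1,C_2>0$ and all nonzero angular velocities are admissible. For nonconvex forms, fast turning can cause instability, whereas sufficiently slow constant turning always gives stability. We also introduce a normalized gain whose averaged system is exponentially stable for every positive definite form, positive gain and nonzero constant angular velocity. Finally, with noise-free measurements, a high-pass filter and a sufficiently small, fast and slowly decaying dither, the unicycle itself converges exponentially to the exact source in each stable case. This last result is local in general and semi-global for homogeneous polynomial objectives.

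**Keywords:** Source Seeking, Extremum Seeking, Unicycle, Higher-order Lie Brackets, Exponential Convergence, Antinorm.

## 1. Introduction

Extremum seeking control (ESC) optimizes an unknown function by probing it and feeding back its measured values (Ariyur and Krstić, 2003). In source seeking, the function is a signal field and the probe is a vehicle. A standard design lets a unicycle turn at a constant rate and modulates only its linear velocity (Zhang et al., 2007). Its behavior can be described by a Lie bracket system (LBS), as in Dürr et al. (2013).

First-order Lie brackets produce gradient flows, which decay only polynomially at a minimum of degree $m>2$ (Grushkovskaya et al., 2018). Building on the averaging theory of Pokhrel and Eisa (2026), Grushkovskaya and Eisa (2025, 2026a, 2026b) recovered practical exponential stability by exciting brackets of order $m-1$. Their multivariable results assume full actuation and a sign condition on higher partial derivatives. Abdelfattah et al. (2026) developed a discrete-time method in $\mathbb R^n$ with small steps and isotropic probing, under the condition

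$$\nabla\big(\Delta^{m/2-1}J(X)\big)^\top(X-X_d)\ge\mu_0\|X-X_d\|^2,\qquad \mu_0>0, \tag{1}$$

where $X_d$ minimizes $J$. They showed that (1) holds locally when the leading Taylor form is convex.

For the unicycle, the closest result is Theorem 1 of Palanikumar et al. (2025). It gives exponential stability of the third-order LBS for $J=C_1(x-x_d)^4+C_2(y-y_d)^4$ when $3/5<C_1/C_2<5/3$ and the angular velocity $\Omega$ exceeds a threshold. The threshold diverges at the ends of that interval. Their Remark 2 asks for more general conditions, and their Theorem 2 gives a practical estimate on finite time intervals without the high-pass filter (HPF).

**Motivation and Contribution.** A model-free controller cannot check the shape of the field, so conditions on that shape should be as weak as possible. The difficulty is that the higher-order LBS is not a gradient system, and neither $J$ nor the distance to the source need decrease along it. We obtain the following results for every known even degree $m$.

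- Theorem 1 shows that the linearized LBS is stable for all gains and all persistent headings exactly when the leading form is convex. Neither a small gain nor isotropic probing is needed.
- Theorem 2 shows that, for $m\ge4$, every periodic persistent heading fails on some positive definite form at small gain. It also shows that slow constant turning stabilizes every such form.
- Theorem 3 gives a normalized system that is stable for every positive definite form, every gain and every $\Omega\neq0$.
- Theorem 4 transfers these results to the unicycle with the HPF, for all time and with exact exponential convergence. It assumes noise-free measurements and a suitable dither, and is local unless $J$ is a homogeneous polynomial up to shifts.

In particular, neither convexity nor (1) is needed for local exponential source seeking in the plane.

## 2. Brief Background

Write $u(\theta)=(\cos\theta,\sin\theta)^\top$ and $w^\perp=(-w_2,w_1)^\top$. The mean of a periodic function is denoted by $\langle\cdot\rangle$. The unicycle is

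$$\dot X=\mathrm v\,u(\theta(t)),\qquad X\in\mathbb R^2, \tag{2}$$

where $\mathrm v$ is the linear velocity and $\theta$ is a prescribed Lipschitz heading. We call the heading *persistent* if there are $T,\beta_0>0$ such that

$$\frac1T\int_t^{t+T}u(\theta(\tau))u(\theta(\tau))^\top d\tau\succeq\beta_0I\qquad\text{for all }t\ge0. \tag{3}$$

The heading $\theta=\Omega t$ with $\Omega\ne0$ is persistent, with $T=\pi/|\Omega|$.

**Assumption 1.** The set $D\subset\mathbb R^2$ is open, $X_d\in D$, $m\ge2$ is even and $J\in C^m(D)$. With $J^*=J(X_d)$, there are $\alpha_1,\alpha_2>0$ such that

$$\alpha_1\|X-X_d\|^m\le J(X)-J^*\le\alpha_2\|X-X_d\|^m\qquad\text{on }D.$$

**Remark 1.** These requirements are contained in Assumption 1 of Palanikumar et al. (2025). They force the derivatives of orders $1,\dots,m-1$ to vanish at $X_d$. They also make the *leading form* $P(z)=\frac1{m!}D^mJ(X_d)[z,\dots,z]$ positive definite.

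For a positive definite form $P$ of degree $m$, define

$$p(\theta)=P(u(\theta)),\qquad g=\frac{p'}{mp},\qquad b(\theta)=\frac1m\nabla P(u(\theta))=p\,(u+g\,u^\perp).$$

The last equality uses Euler's identity. Let $p_-=\min p>0$ and $p_+=\max p$.

A linear system is *exponentially stable with constants $(M,\mu)$*, where $M\ge1$ and $\mu>0$, if its solutions satisfy $\|z(t)\|\le Me^{-\mu(t-t_0)}\|z(t_0)\|$ for all $t\ge t_0\ge0$.

## 3. Main Results: Proposed Designs and Stability Analysis

### 3.1 Proposed Designs

Let $\omega=2\pi/\varepsilon$, $\sigma=(-1)^{m/2}$ and $\lambda,\ell\ge0$. Both designs use the filtered measurement

$$Y=e^{m\lambda t}\big(J(X)-h\big),\qquad \dot h=\ell\big(J(X)-h\big). \tag{4}$$

**Design I.** For $a,c>0$, set $\delta=\omega^{-1/m}$, $k=m!\,ca^{m-1}$ and

$$\mathrm v=e^{-\lambda t}\omega\delta\Big(2a\cos\omega t+\sigma(m-1)!\,c\,Y\sin\big((m-1)\omega t\big)\Big). \tag{5}$$

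For $m=4$, $\lambda=0$ and $\theta=\Omega t$, this is the design of Palanikumar et al. (2025), up to scaling of the filter state. Taking $\ell=0$ and $h(0)=0$ removes the HPF. The dithers for general $m$ are those of Grushkovskaya and Eisa (2026a).

**Design II.** For independent parameters $k,\delta,\varepsilon>0$ and $\Omega\ne0$, set $\theta=\Omega t$ and

$$\begin{aligned}
\mathrm v&=e^{-\lambda t}\Big(2\delta\omega\cos\omega t+\frac{\sigma k}{m\delta^{m-1}}\,\hat p^{-1-1/m}\,Y\sin\big((m-1)\omega t\big)\Big),\\
\delta\,\dot{\hat p}&=\sigma\delta^{-m}Y\cos(m\omega t)-\hat p,\qquad \hat p(0)=1.
\end{aligned} \tag{6}$$

The state $\hat p$ estimates $p(\theta(t))$. Dividing by an estimated derivative is an idea from Newton-based source seeking (Todorovski and Krstić, 2023). Here the exponent is $1+1/m$ instead of $1$, which produces an exact cancellation in Theorem 3. Pairing a decaying dither with a growing demodulation gain is the unbiasing technique of Yilmaz et al. (2024a, 2024b).

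For $\lambda=0$, the LBS of Design I is $\dot{\bar X}=-ca^{m-1}D^{m-1}J(\bar X)[u,\dots,u]\,u$. Its linearization in $z=\bar X-X_d$ is

$$\dot z=-k\,u(\theta)\,b(\theta)^\top z. \tag{7}$$

When $J=J^*+P(X-X_d)$, system (7) is the LBS itself. For $P=C_1x^4+C_2y^4$, it is the system in Theorem 1 of Palanikumar et al. (2025), with their $c_i$ equal to $kC_i$. The corresponding system for Design II is

$$\dot z=-k\,p(\theta)^{-1-1/m}\,u(\theta)\,b(\theta)^\top z,\qquad\theta=\Omega t. \tag{8}$$

Both approximations are justified in the proof of Theorem 4.

### 3.2 Stability Analysis

**Theorem 1.** *Let $P$ be a positive definite form of even degree $m$ on $\mathbb R^2$. The following are equivalent:*

- *i) $P$ is convex.*
- *ii) System (7) is exponentially stable for every $k>0$ and every persistent heading.*
- *iii) For every invertible matrix $S$, system (7) for the form $P\circ S$ and the heading $\theta=\Omega t$ is exponentially stable for all $k>0$ and $\Omega\neq0$.*

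*If i) and (3) hold, then there is $\beta>0$, independent of $k$, with $\int_t^{t+T}bb^\top d\tau\succeq\beta TI$ for all $t\ge0$. For any such $\beta$, one may take*

$$M=2\Big(\frac{p_+}{p_-}\Big)^{1/m},\qquad \mu=\frac{\beta\,p_-^{2/m}}{Lp_+}\cdot\frac{k}{(1+kp_+T)^2}, \tag{9}$$

*where $L$ is the maximum of $\|\nabla^2(\frac12P^{2/m})\|$ on the unit circle.*

**Proof.** *Step 1: a Lyapunov function common to all headings.* Assume i). Then $N=P^{1/m}$ is a norm. Its unit circle contains no segment, since otherwise the polynomial $P$ would equal $1$ on a whole line. Hence $G=N^2/2$ is strictly convex. Its Hessian is homogeneous of degree zero, so $\nabla G$ is $L$-Lipschitz. Define

$$V(z)=\max_{w\in\mathbb R^2}\big(w^\top z^\perp-G(w)\big).$$

This is half the square of the *antinorm* of $N$. Property (11) below is the classical fact that the antinorm reverses Birkhoff orthogonality (Busemann, 1947; Martini and Swanepoel, 2006).

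The maximizer $w(z)$ is unique and is characterized by $\nabla G(w(z))=z^\perp$. Thus $V\in C^1$ and $\nabla V(z)=-w(z)^\perp$, which is nonzero for $z\ne0$. The conjugate of a convex function with $L$-Lipschitz gradient is $1/L$-strongly convex (Rockafellar and Wets, 1998, Proposition 12.60), so $V$ is $1/L$-strongly convex. From $p_-^{2/m}\|w\|^2\le2G(w)\le p_+^{2/m}\|w\|^2$ we get

$$p_+^{-2/m}\|z\|^2\le2V(z)\le p_-^{-2/m}\|z\|^2. \tag{10}$$

If $b^\top z=0$, then $z^\perp$ is a multiple of $\nabla G(u)=p^{2/m-1}b$. Since $\nabla G(\tau u)=\tau\nabla G(u)$ for all real $\tau$, the maximizer $w(z)$ is a multiple of $u$. Therefore

$$b(\theta)^\top z=0\quad\Longrightarrow\quad u(\theta)^\top\nabla V(z)=0. \tag{11}$$

For arbitrary $z$, put $s=b^\top z$ and $z_0=z-(s/p)u$. Then $b^\top z_0=0$, so (11) and strong convexity give

$$\frac sp\,u^\top\nabla V(z)=(z-z_0)^\top\big(\nabla V(z)-\nabla V(z_0)\big)\ge\frac{s^2}{Lp^2}.$$

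Along (7), for any heading,

$$\dot V=-ks\,u^\top\nabla V(z)\le-\frac{k}{Lp_+}s^2. \tag{12}$$

*Step 2: existence of $\beta$.* For $\|z\|=1$, let $n(z)=\nabla V(z)/\|\nabla V(z)\|$. Consider the compact set of pairs $(\theta \bmod 2\pi,z)$ with $\|z\|=1$ and $(u(\theta)^\top n(z))^2\ge\beta_0/2$. By (11), the function $(b(\theta)^\top z)^2$ has a positive minimum $\beta_1$ on this set. By (3), for fixed $z$ the pair $(\theta(\tau),z)$ spends time at least $\beta_0T/2$ in this set during each interval of length $T$. So $\beta=\beta_0\beta_1/2$ is admissible.

*Step 3: the decay rate.* We use the usual persistent-excitation argument (cf. Anderson, 1977). The norm $N$ is $p_+^{1/m}$-Lipschitz and $b=N(u)^{m-1}\nabla N(u)$, so $\|b\|\le p_+$. Since $\|\dot z\|=k|s|$, for $\tau\in[t,t+T]$ we have

$$|b(\theta(\tau))^\top z(t)|\le|s(\tau)|+kp_+\int_t^\tau|s(\tau')|\,d\tau'.$$

Taking norms in $L^2[t,t+T]$ gives $\sqrt{\beta T}\,\|z(t)\|\le(1+kp_+T)\|s\|_{L^2}$. With (10) and (12), this yields

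$$V(z(t+T))\le(1-2\mu T)\,V(z(t)).$$

In particular $2\mu T\le1$. As $V$ is nonincreasing, $V(z(t))\le e^{1-2\mu(t-t_0)}V(z(t_0))$. Now (10) proves ii) and (9). Since $P\circ S$ is convex, iii) follows too.

*Step 4: necessity.* We first record an instability test. Suppose $u(\theta(t))$ has period $T_0$, and let $\bar B$ be the time average of $ub^\top$. The monodromy matrix of (7) is $I-kT_0(\bar B+O(k))$. Hence, if $\bar B$ has a negative eigenvalue, (7) has an unbounded solution for all small $k>0$. For $\theta=\Omega t$, the divergence theorem gives

$$\bar B=\frac1{2\pi m}\int_{\|w\|\le1}\nabla^2P(w)\,dw. \tag{13}$$

Suppose $P$ is not convex. Then $\nabla^2P(n)$ has a negative eigenvalue for some unit vector $n$. Let $S=nn^\top+\eta\,n^\perp(n^\perp)^\top$. As $\eta\to0$,

$$\int_{\|w\|\le1}(\nabla^2P)(Sw)\,dw\;\longrightarrow\;\nabla^2P(n)\int_{\|w\|\le1}(n^\top w)^{m-2}dw.$$

Fix $\eta>0$ so small that the left side has a negative eigenvalue. The matrix (13) for $P\circ S$ is congruent to it and so also has a negative eigenvalue. Thus the system for $P\circ S$ with $\theta=t$ has an unbounded solution $z$ for small $k$, and iii) fails.

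Write $Su(t)=\|Su(t)\|\,u(\phi(t))$, where $\phi$ is smooth, increasing and satisfies $\phi(t+2\pi)=\phi(t)+2\pi$. By homogeneity, $\tilde z=Sz$ satisfies

$$\dot{\tilde z}=-k\|Su(t)\|^m\,u(\phi)\,b(\phi)^\top\tilde z,$$

where $b$ is that of $P$. In the time $\tau=\int_0^t\|Su\|^m$, this is (7) with a smooth heading that makes one full turn per period. Such a heading is persistent, so ii) fails. ∎

We next drop convexity. For $\theta=\Omega t$, let $\mu^*$ be the exact decay rate of (7), that is, minus the largest real part of its Floquet exponents.

**Theorem 2.**

*i) Let $m\ge4$ be even, and let the heading be persistent with $u(\theta(t))$ periodic. There is a positive definite form of degree $m$ for which (7) is unstable for all small $k>0$.*

*ii) Let $P$ be any positive definite form of even degree $m$, and put $K=\max_\theta\big(|1+g'|+(1+|g|)^2\big)$. If $\theta=\Omega t$ and*

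$$0<|\Omega|\le\frac{kp_-}{\sqrt m\,K}, \tag{14}$$

*then (7) is exponentially stable, and*

$$\frac34\Big\langle\frac1p\Big\rangle\frac{\Omega^2}{k}\le\mu^*\le\frac{K}{p_-}\frac{\Omega^2}{k}. \tag{15}$$

**Proof.** i) For a form $Q$ of degree $m-1$, let $\mathcal LQ\in\mathbb R^2$ be the time average of $Q(u)u$. The forms $Q(w)=\|w\|^{m-2}z^\top w$ and (3) show that $\mathcal L$ is onto. Its domain has dimension $m>2$, so its kernel contains some $Q_0\neq0$.

Since $Q_0$ is odd, $Q_0(z_0)>0$ for some unit vector $z_0$. Rotate the coordinates so that $z_0=(1,0)^\top$. Choose $Q_1$ with $\mathcal LQ_1=-z_0$, and choose $\eta>0$ so small that $Q=Q_0+\eta Q_1$ is positive at $z_0$. Put

$$P(x,y)=m\int_0^xQ(\tau,y)\,d\tau+By^m.$$

The first term is positive near $\pm z_0$, so $P$ is positive definite for large $B$. Also $b^\top z_0=Q(u)$, whence $\bar Bz_0=\mathcal LQ=-\eta z_0$. The test in Step 4 above proves instability.

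ii) A reflection of the plane reverses the sign of $\Omega$ and preserves $K$, $p_-$ and $\langle1/p\rangle$. So assume $\Omega>0$. As in Palanikumar et al. (2025), pass to rotating coordinates $\xi=z^\top u$ and $\zeta=z^\top u^\perp$. With $\Lambda=k/\Omega$ and $\theta$ as the independent variable,

$$\xi'=\zeta-\Lambda p\,(\xi+g\zeta),\qquad\zeta'=-\xi. \tag{16}$$

For a function $\rho$, put $d=g-\rho$. The pair $\zeta=\exp\int d$, $\xi=-d\zeta$ solves (16) exactly when $\Lambda p\rho=1+d'+d^2$, that is, when

$$\rho'=-\Lambda p\rho+1+g'+(g-\rho)^2. \tag{17}$$

Let $\rho_0=K/(\Lambda p_-)$. By (14), $\rho_0\le1/\sqrt m$. The right side of (17) is nonpositive at $\rho_0$ and nonnegative at $-\rho_0$. Thus the period map sends $[-\rho_0,\rho_0]$ into itself, and (17) has a $\pi$-periodic solution with $|\rho|\le\rho_0$.

Divide $\Lambda p\rho=1+d'+d^2$ by $p$ and average. Integration by parts gives $\langle d'/p\rangle=\langle mgd/p\rangle$. Using $g=d+\rho$, we obtain

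$$\Lambda\langle\rho\rangle=\Big\langle\frac{1+(m+1)d^2+m\rho d}{p}\Big\rangle\ge\Big(1-\frac{m^2\rho_0^2}{4(m+1)}\Big)\Big\langle\frac1p\Big\rangle\ge\frac34\Big\langle\frac1p\Big\rangle.$$

Since $\langle g\rangle=0$, one Floquet exponent of (16) is $\langle d\rangle=-\langle\rho\rangle<0$. By Liouville's formula, the other is $\langle\rho\rangle-\Lambda\langle p\rangle$. It is no larger than the first, because $\Lambda\langle p\rangle\ge\sqrt m\,K\ge2/\sqrt m\ge2\langle\rho\rangle$. Hence $\mu^*=\Omega\langle\rho\rangle$, and (15) follows. ∎

**Remark 2.** For convex $P$ and $\theta=\Omega t$, the rate (9) has the correct order in all parameter regimes:

$$\mu^*\asymp\min\{k,\ \Omega^2/k\}, \tag{18}$$

with constants depending only on $P$. For the lower bound, use (9) with $T=\pi/|\Omega|$ and $\beta$ the least eigenvalue of $\langle bb^\top\rangle$. For the upper bound, Liouville's formula always gives $\mu^*\le k\langle p\rangle/2$. This is $O(\Omega^2/k)$ when (14) fails, and (15) applies when (14) holds.

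The normalized gain removes the restriction (14).

**Theorem 3.** *System (8) is exponentially stable for every positive definite form $P$ of even degree $m$, every $k>0$ and every $\Omega\ne0$. One may take $\mu=\kappa/4$, where*

$$\kappa=\min_\theta\frac{2q\,\Omega^2}{3\Omega^2+q^2},\qquad q(\theta)=k\,p(\theta)^{-1/m}.$$

**Proof.** In the rotating coordinates, (8) reads

$$\dot\xi=\Omega\zeta-q(\xi+g\zeta),\qquad\dot\zeta=-\Omega\xi.$$

Because $\dot q=-\Omega gq$, the feedback term is an exact derivative:

$$\frac{d}{dt}(q\zeta)=-\Omega q(\xi+g\zeta).$$

The change of variables $\psi=\xi-q\zeta/\Omega$ is bounded with bounded inverse, and it eliminates $g$:

$$\dot\psi=\Omega\zeta,\qquad\dot\zeta=-\Omega\psi-q\zeta.$$

Let $W=\frac12(\psi^2+\zeta^2)+\frac\kappa\Omega\psi\zeta$. Since $\kappa/|\Omega|\le1/\sqrt3$, the function $W$ is positive definite and $W\le\psi^2+\zeta^2$. Young's inequality and the definition of $\kappa$ give

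$$\begin{aligned}
\dot W&=-\kappa\psi^2-(q-\kappa)\zeta^2-\frac{\kappa q}{\Omega}\psi\zeta\\
&\le-\frac\kappa2\psi^2-\Big(q-\kappa-\frac{\kappa q^2}{2\Omega^2}\Big)\zeta^2\le-\frac\kappa2(\psi^2+\zeta^2)\le-\frac\kappa2W.
\end{aligned}$$

The claim follows. ∎

To return to the unicycle, we need an expansion over one dither period. It is a form of Theorem 1 of Grushkovskaya and Eisa (2026a). We include a proof by symmetry.

**Lemma 1.** *Let $m$ be even, let $f$ be $C^m$ on a fixed closed interval with $0$ in its interior, and let $\xi'=a_1\cos s+a_2f(\xi)\sin((m-1)s)$ with $\xi(0)=0$. As $|a|=|a_1|+|a_2|\to0$,*

$$\xi(2\pi)=-\frac{2\pi\sigma}{(m-1)!}\,a_2\Big(\frac{a_1}2\Big)^{m-1}f^{(m-1)}(0)+O(|a|^{m+1}),$$

*uniformly for $f$ in bounded subsets of $C^m$.*

**Proof.** Put $n=m-1$. Replace the dithers by $\cos(s+\phi_1)$ and $\sin(ns+\phi_2)$, and let $\Pi_\phi$ be the period map. The difference $\Pi_\phi(\xi_0)-\xi_0$ is $a_2$ times the integral $\int_0^{2\pi}f(\xi(s))\sin(ns+\phi_2)\,ds$, which is $C^m$ in $(a_1,a_2,\xi_0)$. Thus, with the stated uniformity,

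$$\Pi_\phi(\xi_0)=\xi_0+\sum_{j\ge1,\ i+j\le m}F_{ij}(\xi_0,\phi)\,a_1^ia_2^j+O(|a|^{m+1}).$$

By Picard iteration, $F_{ij}$ is a trigonometric polynomial of degree at most $i$ in $\phi_1$ and at most $j$ in $\phi_2$.

Suppose all coefficients of total degree below $d\le m$ vanish. Shifting $\phi$ by $(\tau,n\tau)$ conjugates $\Pi_\phi$ by the flow over $[0,\tau]$, which is $\mathrm{id}+O(|a|)$ in $C^1$. So the coefficients of total degree $d$ are invariant under this shift. They therefore contain only harmonics $(l_1,l_2)$ with $l_1+nl_2=0$.

If $(i,j)\ne(n,1)$, then $i<n$, and so $F_{ij}$ is independent of $\phi$. At $\phi=(\pi/2,0)$ the vector field is odd in $s$. Every solution is then even, so $\xi(-\pi)=\xi(\pi)$ and $\Pi_\phi=\mathrm{id}$. Hence $F_{ij}=0$.

By induction on $d$, only $F_{n1}$ remains. At $\phi=0$ and $\xi_0=0$, it is the coefficient of $a_1^n$ in $\int_0^{2\pi}f(a_1\sin s)\sin ns\,ds$. The identity $\langle\sin^ns\,\sin ns\rangle=-\sigma2^{-n}$ finishes the proof. ∎

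**Theorem 4.** *Let Assumption 1 hold. Consider (2) and (4) with either*

- *Design I, where (7) is exponentially stable with constants $(M,\mu)$, or*
- *Design II, with the constants $(M,\mu)$ of Theorem 3.*

*Let $0\le\lambda<\mu$, and let either $\ell>m\lambda$ or $\ell=\lambda=0$. Then there is $R_0\in(0,\infty]$ with the following property. For every $R\in(0,R_0)$ and $H>0$ there is $C>0$ such that, for all small $\delta$ (and, in Design II, all $\varepsilon<\varepsilon^*(\delta)$), every solution with $\|X(0)-X_d\|\le R$ and $|h(0)-J^*|\le H$ exists for all $t\geq 0$ and satisfies*

$$\|X(t)-X_d\|\le e^{-\lambda t}\Big(Me^{-(\mu-\lambda)t/2}\|X(0)-X_d\|+C\delta\Big). \tag{19}$$

*Moreover, $e^{\lambda t}\mathrm v(t)$ is bounded in $t$. If $J=J^*+P(X-X_d)$ on $\mathbb R^2$, then $R_0=\infty$.*

**Proof.** *Step 1: scaling.* Put $\gamma=(\mu-\lambda)/2$, $R_1=2MR$ and

$$\varpi=\max_{\|z\|\le R_1}\|D^mJ(X_d+z)-D^mJ(X_d)\|.$$

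We choose $R_0$ so that, for $R<R_0$, this ball lies in $D$ and

$$\varpi\le\min\Big\{\frac{p_-}{8},\ \frac{\gamma}{2MC_0}\Big\}.$$

The constant $C_0$, obtained below, depends only on $P$ and $k$. In the homogeneous case $\varpi=0$, so $R$ is unrestricted.

Define

$$w=e^{\lambda t}(X-X_d),\quad \chi=e^{m\lambda t}(h-J^*),\quad \tilde J(t,w)=e^{m\lambda t}\big(J(X_d+e^{-\lambda t}w)-J^*\big).$$

Then $Y=\tilde J-\chi$ and

$$\dot w=\lambda w+e^{\lambda t}\mathrm v\,u,\qquad\dot\chi=-(\ell-m\lambda)\chi+\ell\tilde J.$$

On $\|w\|\le R_1$, the difference $E=\tilde J-P$ has vanishing $w$-derivatives of orders below $m$ at $w=0$, and

$$\|D_w^mE\|\le\varpi,\qquad\|D_w^{m-1}E\|\le\varpi\|w\|. \tag{20}$$

So $\tilde J(t,\cdot)$ is bounded in $C^m$ uniformly in $t$, and $\partial_t\tilde J=\lambda(m\tilde J-w^\top\nabla_w\tilde J)$ is bounded. While $\|w\|\le R_1$, both $\chi$ and $\dot\chi$ are bounded independently of $t$, $\delta$ and $\varepsilon$.

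Let $A(t)$ be $\lambda I$ plus the matrix of (7) or (8), according to the design. A subscript $j$ denotes the value at $t_j=j\varepsilon$. Constants $C$ may depend on $R$ and $H$, but not on $j$, $\delta$ or $\varepsilon$.

Suppose $\|w_i\|\le3R_1/4$ for all $i\le j$. We claim that the solution extends to $[t_j,t_{j+1}]$, that $\|w(t)-w_j\|\le C\delta$ there, and that

$$\|w_{j+1}-w_j-\varepsilon A(t_j)w_j\|\le\varepsilon\big(C_0\varpi\|w_j\|+C(\delta+\nu_j)\big), \tag{21}$$

where $\nu_j\ge0$ and $\varepsilon\sum_j\nu_j\le\delta$.

*Step 2: the claim for Design I.* In the time $s=\omega(t-t_j)\in[0,2\pi]$,

$$\frac{dw}{ds}=\delta^m\lambda w+\delta\Big(2a\cos s+\sigma(m-1)!\,c\,(\tilde J-\chi)\sin\big((m-1)s\big)\Big)u.$$

The right side is $O(\delta)$, which gives existence and $w-w_j=O(\delta)$. Over one period, $t$, $\theta$ and $\chi$ change by $O(\delta^m)$. Hence $w-\delta^m\lambda sw_j$ solves, up to a defect $O(\delta^{m+1})$, the equation with these three quantities frozen and the term $\delta^m\lambda w$ removed.

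The frozen solution stays on the line $w_j+\xi u_j$. Apply Lemma 1 with $a_1=2a\delta$, $a_2=\sigma(m-1)!\,c\delta$ and $f(\xi)=\tilde J(t_j,w_j+\xi u_j)-\chi_j$. Together with Gronwall's inequality and $2\pi\delta^m=\varepsilon$, it gives

$$w_{j+1}=w_j+\varepsilon\lambda w_j-\varepsilon ca^{m-1}D_w^{m-1}\tilde J(t_j,w_j)[u_j,\dots,u_j]\,u_j+O(\varepsilon\delta).$$

Since $D^{m-1}P(w)[u,\dots,u]=m!\,b^\top w$, (20) yields (21) with $C_0=k/m!$ and $\nu_j=0$.

*Step 3: the claim for Design II.* The variable $\hat w=w-2\delta\sin(\omega t)u$ equals $w$ at each $t_j$ and satisfies

$$\dot{\hat w}=\lambda\hat w+2\delta\sin(\omega t)(\lambda u-\Omega u^\perp)+\frac{\sigma k}{m\delta^{m-1}}\hat p^{-1-1/m}Y\sin\big((m-1)\omega t\big)u.$$

Let $\mathcal I=[\min\{1,p_-/2\},\max\{1,2p_+\}]$, and assume inductively that $\hat p_j\in\mathcal I$. For fixed small $\delta$, the equations for $(\hat w,\hat p)$ have right sides that are bounded and Lipschitz near $(w_j,\hat p_j)$ in all variables other than the phase $s=\omega t$, uniformly in $\omega$. For small $\varepsilon$ this gives existence and $w-w_j=O(\delta)$.

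It also shows that the increments over one period equal $\varepsilon$ times the phase averages of the frozen right sides, up to an error $C(\delta)\varepsilon^2$. Choose $\varepsilon^*(\delta)<\delta$ so that this error is at most $\varepsilon\delta$.

By Taylor's formula and (20), $\tilde J(t_j,w_j+\tau u_j)-\chi_j$ is a polynomial in $\tau$ of degree at most $m-2$ plus

$$(m\,b_j^\top w_j+E_1)\tau^{m-1}+(p_j+E_2(\tau))\tau^m,\qquad|E_1|\le\varpi\|w_j\|,\quad|E_2|\le\varpi/m!.$$

Substitute $\tau=2\delta\sin s$. The identity at the end of Lemma 1, the identity $\langle\sin^ms\,\cos ms\rangle=\sigma2^{-m}$, and orthogonality of harmonics give

$$\Big|\frac{\sigma\langle Y\sin((m-1)s)\rangle}{m\delta^{m-1}}+b_j^\top w_j\Big|\le\varpi(\|w_j\|+\delta),\qquad\Big|\frac{\sigma\langle Y\cos ms\rangle}{\delta^{m}}-p_j\Big|\le2\varpi. \tag{22}$$

The second estimate implies

$$\hat p_{j+1}=\Big(1-\frac\varepsilon\delta\Big)\hat p_j+\frac\varepsilon\delta(p_j+\Delta_j),\qquad|\Delta_j|\le2\varpi+\delta^2\le\frac{p_-}2.$$

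Thus $\hat p_{j+1}\in\mathcal I$. Since $|p_{j+1}-p_j|\le C\varepsilon$, iteration also gives

$$|\hat p_j-p_j|\le2\varpi+C(\delta+\nu_j),\qquad\nu_j=(1-\varepsilon/\delta)^j.$$

The function $x\mapsto x^{-1-1/m}$ is bounded and Lipschitz on $\mathcal I$. The first estimate in (22) now yields (21), with $C_0$ depending only on $P$ and $k$.

*Step 4: iteration.* The transition matrix $\Phi$ of $A$ satisfies $\|\Phi(\tau,t)\|\le Me^{-2\gamma(\tau-t)}$. Define the norms

$$|w|_t=\sup_{\tau\ge t}e^{2\gamma(\tau-t)}\|\Phi(\tau,t)w\|.$$

Then $\|w\|\le|w|_t\le M\|w\|$ and $|\Phi(t+\varepsilon,t)w|_{t+\varepsilon}\le e^{-2\gamma\varepsilon}|w|_t$. As $A$ is bounded and Lipschitz, $\Phi(t_{j+1},t_j)=I+\varepsilon A(t_j)+O(\varepsilon^2)$. Also $\varepsilon=O(\delta)$ in both designs. With $n_j=|w_j|_{t_j}$, (21) gives, for small $\varepsilon$,

$$n_{j+1}\le\Big(e^{-2\gamma\varepsilon}+\frac{\gamma\varepsilon}2\Big)n_j+C\varepsilon(\delta+\nu_j)\le(1-\gamma\varepsilon)n_j+C\varepsilon(\delta+\nu_j).$$

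Summing, we obtain $\|w_{j+1}\|\le Me^{-\gamma t_{j+1}}\|w_0\|+C\delta$. For small $\delta$, this is at most $3R_1/4$, which closes the induction. The bound $\|w(t)-w_j\|\le C\delta$ then gives (19).

Finally, $Y$ is bounded and $\hat p$ stays away from zero, so $e^{\lambda t}\mathrm v$ is bounded. ∎

**Remark 3.** For $\lambda=0$, Theorem 4 gives practical exponential stability of Design I on the whole time axis, with or without the HPF, and with residual $O(\varepsilon^{1/m})$. For $\lambda>0$, the position error and the linear velocity both tend to zero exponentially at a fixed dither frequency, without knowledge of $J^*$. This case relies on noise-free measurements, because (4) amplifies them by $e^{m\lambda t}$.

### 3.3 Tuning Control Parameters

If $P$ is convex, every choice of $a,c>0$ and $\Omega\ne0$ gives a stable system (7). By (18), the best rate at a given $\Omega$ has order $|\Omega|$ and is attained for $k$ of order $|\Omega|$. A much larger gain slows convergence.

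If convexity is not known, one may use Design I with $\Omega=k^{2/3}$. For each $P$, condition (14) then holds for all large $k$, and (15) gives $\mu^*\ge\frac34\langle1/p\rangle k^{1/3}$. By Theorem 4, any prescribed rate $\lambda$ is therefore attained locally under Assumption 1 alone. Design II instead leaves $k$ and $\Omega$ free, at the cost of one more filter state.

The remaining parameters are chosen in the order $\lambda<\mu$, then $\ell>m\lambda$, then $\delta$ and $\varepsilon$. Their admissible ranges depend on $J$ and on the initial set.

## 4. Analytical Examples

### 4.1 Separable Fourth-Degree Objective

Let $P=C_1x^4+C_2y^4$ with arbitrary $C_1,C_2>0$, and put $c_i=kC_i$. This form is convex, so Theorem 1 applies for every $\Omega\ne0$. Both the ratio condition and the angular velocity threshold of Palanikumar et al. (2025) can thus be dropped.

Here $V$ is a constant multiple of $U^{3/2}$, where

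$$U=\tfrac34\big(c_1^{1/3}|z_1|^{4/3}+c_2^{1/3}|z_2|^{4/3}\big).$$

Its decrease can be checked directly. With real cube roots, put $A_1=(c_1z_1)^{1/3}\cos\theta$ and $A_2=(c_2z_2)^{1/3}\sin\theta$. Then

$$\dot U=-(A_1+A_2)(A_1^3+A_2^3)\le-\tfrac14(A_1+A_2)^4.$$

### 4.2 Nonconvex Fourth-Degree Objective

Let $J=P=(x^2-4y^2)^2+y^4$. This function satisfies Assumption 1, and by Euler's identity the origin is its only critical point. However, $\Delta P=-4x^2+188y^2$, so (1) fails in every neighborhood of the source. For constant turning,

$$\bar B=\operatorname{diag}\big(-\tfrac18,\ \tfrac{47}8\big).$$

Hence the LBS (7) is unstable whenever $|\Omega|/k$ is large enough. The fast-turning condition of Palanikumar et al. (2025) therefore cannot extend to all positive definite quartics.

Abdelfattah et al. (2026) gave a quartic on which probing along the coordinate axes diverges. In the present example, even uniform probing of all directions fails at small gain. Nevertheless, Theorem 4 gives semi-global exponential convergence for Design I under (14), and for Design II with any $k>0$ and $\Omega\ne0$.

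## 5. Conclusion and future work

Convexity of the leading form is necessary and sufficient for the linearized higher-order LBS of the unicycle to be exponentially stable under all gains and all persistent headings. Without convexity, stability is recovered by slow constant turning, or at any nonzero constant turning rate by the normalization $p^{-1-1/m}$. With a suitable decaying dither and noise-free measurements, the unicycle then converges exponentially to the source, locally in general and semi-globally for homogeneous polynomial objectives.

The results are analytical and assume that $m$ is known. Unknown degree, measurement noise, velocity saturation and robotic tests of Design II remain to be studied.
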